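# When a Catalog Calibrates Itself: Identified Sets under Unknown Selection and Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Observation-aware simulation-based inference treats the noise and the selection function of a survey as known. We ask how much of both is determined by the selected catalog alone. Each object has a non-atomic latent signal, measured in $d\ge2$ bands with independent errors. Selection is an arbitrary hard cut times a product of arbitrary factors. We require that the bands omitted by each factor be boundedly complete for the latent quantities in the bands it uses.

If every error has a Gaussian component of unknown size, the catalog determines the selection function up to the exponential of a quadratic polynomial. Only a constant factor remains if bright objects are detected with probability bounded away from zero. For bounded signals and homoscedastic errors, we find the identified set exactly. The population, scaling relations, noise laws and selection function are determined up to a shift and an exponential tilt in each band, and one variance for each exactly Gaussian error.

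Without a Gaussian component, we prove a similar classification for bounded signals, positive band-by-band selection, and at least three redundant bands obeying a polynomial relation. Log-gamma noise is the only new exception. An explicit example shows that two bands then do not suffice.

## 1 Introduction

A scientific catalog is a noisy and incomplete view of a population. Objects are measured with error, and the noisy measurements decide which objects are recorded. The OASIS method of Farahi, Zhou and Vashistha [1] simulates both steps and compares the result with the catalog. Its pseudo-posterior concentrates on the parameters that reproduce the observed law. The first limitation its authors list is that the observation model must be known.

One could instead make the noise laws and the selection function unknown parameters of the simulator. The difficulty is identification. A shortage of faint objects might belong to the population, to the tail of the noise, or to the detector. When all three are unknown functions, it is not clear that they can be separated.

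We show that redundancy across bands separates them, up to finitely many numbers. The main tool is the complex zero set of the density before selection. A Gaussian component in the noise makes this density an entire function. A selection factor that omits a band can only disguise zero sets parallel to that band's axis, and redundancy rules such zero sets out. The catalog therefore determines all the zeros, and Hadamard's theorem leaves only the exponential of a quadratic. Two further arguments about zeros, applied to Laplace and Fourier transforms, separate the noise from the population.

**Contributions.**

1. For noise with a Gaussian component, and under a completeness condition, we identify factorized selection with arbitrary hard cuts up to the exponential of a quadratic (Theorem 3.1). Unbounded signals and heteroscedastic errors are allowed.
2. For bounded signals and homoscedastic errors in that setting, we describe all models with a given observed law (Theorem 3.3). Two bands with unknown one-to-one scaling relations are enough.
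3. For noise without a Gaussian component, we give the corresponding description under positive band-by-band selection and a polynomial relation among at least three bounded, redundant signals (Theorem 3.4).

## 2 The Self-Calibration Problem

**Context.** We observe only the selected objects. There is no calibration sample, and the number of missed objects is unknown.

**Notation.** An object has a signal $X\in\mathbb R^d$ with law $P$ and noise levels $\sigma_1,\dots,\sigma_d$. These levels may be random and may depend on $X$, but are bounded below by a positive constant. The measurements are
$$Y_j=X_j+\sigma_j\varepsilon_j,\qquad j=1,\dots,d.$$
The errors are independent of one another and of $(X,\sigma)$. They have densities $g_j$ and characteristic functions $\hat g_j$. An error has a *Gaussian component* if it is the sum of a nondegenerate normal variable and an arbitrary independent variable.

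Scaling relations are part of $P$. For example, $X_j=m_j(U)$, where $U$ is a latent mass.

Let $F$ be the density of $Y$. An object enters the catalog with probability $S(Y)$, so
$$P_{\rm obs}(dy)=Z^{-1}S(y)F(y)\,dy,\qquad Z=\int SF>0 .$$
We write $y_C$ for the coordinates in a set $C$ and $y_{-C}$ for the others. For a fixed family $\mathcal C$ of sets of bands, we consider
$$S(y)=\mathbf 1_T(y)\prod_{C\in\mathcal C}S_C(y_C).\tag{1}$$
The measurable set $T$ and the positive measurable functions $S_C$ are unknown. Some restriction is necessary: any two positive densities give the same catalog under $S=\min(1,\tilde F/F)$ and $\tilde S=\min(1,F/\tilde F)$.

Two models are *equivalent* if they have the same $P_{\rm obs}$. Tildes mark the second model. Expectations refer to the population before selection.

**Transformations that preserve the catalog.** Let $\sigma_j=1$. A *shift* moves a constant from $\varepsilon_j$ to $X_j$ and leaves $F$ unchanged. The following table gives three further relations between two descriptions of one band.

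| | Noise densities | $\log R(y)$, up to a constant | Signal map $\xi$ |
|---|---|---|---|
| Tilt | $g(y)\propto e^{ty}\tilde g(y)$ | $ty$ | $\xi(x)=x$ |
| Normal | $g=N(0,s^2)$, $\tilde g=N(0,\tilde s^2)$ | $ty+\frac12(\tilde s^{-2}-s^{-2})y^2$ | $\xi(x)=s^2(t+x/\tilde s^2)$ |
| Log-gamma | $g\propto\exp(kcy-e^{cy})$, $\tilde g\propto\exp(\tilde kcy-e^{cy})$ | $(k-\tilde k)cy+be^{cy}$ | $e^{-c\xi(x)}=e^{-cx}-b$ |

Here $k,\tilde k>0$ and $c\neq0$. In each row, direct substitution gives
$$R(y)\,\tilde g(y-x)=w(x)\,g(y-\xi(x)),\qquad w(x)=\int R(y)\tilde g(y-x)\,dy.\tag{2}$$

We call two models *linked* if, after shifts, every band follows a row of the table and the following two conditions hold:

- $P$ is the image of $\prod_jw_j(x_j)\,\tilde P(dx)$ under $x\mapsto(\xi_j(x_j))_j$.
- $\tilde S\propto S\prod_jR_j$ almost everywhere on $\{F>0\}$.

By (2), linked models satisfy $F=\tilde F\prod_jR_j$, so they are equivalent. Theorems 3.3 and 3.4 prove the converse under their assumptions.

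**Relation to Literature.** Without selection, Reiersøl [2] characterized identifiability of the errors-in-variables slope, and Kotlarski [3] recovered signal and noise from repeated measurements. Recent extensions treat multivariate factors [4] and order statistics [5].

The closest predecessor is Gassiat, Le Corff and Lehéricy [6]. They show that a light-tailed signal with suitably dependent coordinates can be separated from unknown noise with independent coordinates. Their proof uses zeros of entire Fourier transforms, an idea that also underlies the blind deconvolution method of Lane and Bates [7]. The last step in our proof of Theorem 3.3 is a version of their result. They need no Gaussian component, but they require an unselected sample. Selection destroys the convolution structure from which they start.

Work on nonclassical measurement error [8] concerns the conditional laws of the measurements. Here those laws already mix noise with selection, and we do not use that theory. Farahi and Vashistha [9] handle unknown noise with an audit sample.

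Unknown selection has been treated using instruments with a known population law [10], using a Gaussian population [11], and in additive-noise models with an observed cause [12]. Excluding the highest-order interaction is familiar from capture–recapture analysis [13]. The normal and log-gamma laws in our table are the classical location families that are also one-parameter exponential families [14]. We know of no published description of the identified set when the population, the noise laws and a selection function of the form (1) are all nonparametric.

## 3 Theoretical Guarantees

Assumptions are listed in Appendix A and are imposed on both models being compared. Proofs are in Appendix B.

The central condition is Assumption A.1. It requires (1), non-atomic signals, and bounded completeness of $Y_{-C}$ for $(X_C,\sigma_C)$ for each $C\in\mathcal C$. For bounded one-to-one scaling relations with homoscedastic noise, $\mathcal C$ may consist of *all* proper subsets of the bands (Proposition 4.1).

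### 3.1 Identifiability of the Selection Function

**Theorem 3.1.** *Let two equivalent models satisfy Assumption A.1. Suppose their noise densities are positive and $|\hat g_j(t)|\le Ke^{-c|t|^\alpha}$ with $\alpha>1$ (Assumption A.2). Then*
$$F=e^{Q}\tilde F,\qquad \tilde S\propto e^{Q}S\quad\text{a.e.},$$
*for a real polynomial $Q$ of degree at most $\alpha/(\alpha-1)$. If every error has a Gaussian component, the degree is at most two.*

No smoothness of the selection function is assumed, and $T$ can be any set of positive measure. A qualitative condition removes the polynomial.

**Corollary 3.2.** *In Theorem 3.1, suppose also that $S$ and $\tilde S$ are bounded away from zero on some orthant $\{y:\min_jy_j>y_0\}$. Then $F=\tilde F$ and $\tilde S\propto S$. If both selection functions tend to one as $\min_jy_j\to\infty$, then $S=\tilde S$ a.e. and $Z=\tilde Z$.*

Within this class, anything identifiable from an unselected sample is therefore identifiable from the catalog. Under the last condition, so is the fraction $1-Z$ of missed objects.

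### 3.2 The Exact Identified Set

**Theorem 3.3.** *Let two models satisfy Assumption A.1, with bounded signals and $\sigma_j=1$ (Assumption A.3). Suppose every error has a Gaussian component. Then the models are equivalent if and only if they are linked using only the tilt and normal rows.*

*In particular, if no error is exactly Gaussian, then $P$, $g_1,\dots,g_d$ and $S$ are identified up to one shift and one tilt per band and a constant factor in $S$. Under the orthant condition of Corollary 3.2, only the shifts and the constant remain, whether or not the errors are Gaussian.*

This is the main result. A tilt reweights the population without moving its support. For non-Gaussian errors, the scaling relations are thus identified up to translation, with no condition on bright objects.

### 3.3 Noise without a Gaussian Component

The next result covers, for example, Laplace, uniform and Cauchy errors. It imposes no moment or characteristic-function condition on the noise.

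**Theorem 3.4.** *Let two models satisfy Assumptions A.3 and A.4: bounded signals with interval supports, positive band-by-band selection, and noise densities that are continuous and positive on an open interval and zero elsewhere. Suppose that one of the following holds.*

*(a) We have $d\ge3$. In both models each coordinate of the signal determines the whole signal almost surely. In the first model some coordinate is a polynomial in another.*

*(b) Each model has the form $X=a+BU$, where $B$ is a $d\times r$ matrix that contains two disjoint sets of $r$ independent rows after any one row is deleted. The value of $r$ may differ between the models.*

*Then the models are equivalent if and only if they are linked.*

Condition (b) is the Anderson–Rubin condition of factor analysis [15].

The following example shows that Theorem 3.4(a) fails for $d=2$. It also shows that Corollary 3.2 fails at $\alpha=1$.

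**Proposition 3.5.** *Let $d=2$ and $X_1=X_2\in[0,\log2]$, and put*
$$f_1(y)=\frac{e^{y/2}}{\pi(1+e^y)},\qquad f_2(y)=\frac{2e^{3y/2}}{\pi(1+e^y)^2}.$$
*The following two models are equivalent.*

| Signal density | Noise densities | Selection |
|---|---|---|
| $\propto2-e^x$ | $(f_1,f_2)$ | $(1+2e^{-y_1})^{-1}$ |
| $\propto e^x-1$ | $(f_2,f_1)$ | $(1+e^{-y_2})^{-1}$ |

*Both satisfy the orthant condition and Assumptions A.1–A.4, with $\alpha=1$ and $\mathcal C=\{\{1\},\{2\}\}$. They are not linked, and $F\ne\tilde F$.*

Here the catalog does not even reveal which band was used for selection.

### 3.4 Posterior Concentration

Let $\theta$ index the whole model, including noise and selection. OASIS draws $n_\theta$ parameters from a prior and simulates $M$ selected objects for each. It assigns weights proportional to $\exp\{-\Delta_{n,M}(\theta)/(2\tau^2)\}$. Here $\Delta_{n,M}$ is the squared maximum mean discrepancy (MMD) between the simulated sample and $n$ independent observations. The usual concentration argument, as in [1], gives the following consequence.

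**Corollary 3.6.** *Let a compact metric space $\Theta$ index models satisfying the assumptions of Theorem 3.1 and the orthant condition. Suppose that $\theta\mapsto P^{\rm obs}_\theta$ is weakly continuous and that the true $\theta^\star$ lies in the support of the prior. Let the kernel be bounded, continuous and characteristic. If $n,M,n_\theta\to\infty$, $\tau\to0$ and $\log n_\theta=o(M)$, then the weight of every open set containing*
$$\{\theta:F_\theta=F_{\theta^\star},\ S_\theta\propto S_{\theta^\star}\}$$
*tends to one in probability.*

## 4 Benchmark Models

We first give checkable forms of the completeness condition.

**Proposition 4.1.** *Let $\sigma_j=1$. The completeness condition in Assumption A.1 holds for $C$ in either of the following cases.*

*(i) $X_C$ is a function of $X_{-C}$, and either $X$ is bounded or each $\hat g_j$ is nonzero on a dense set.*

*(ii) $X=m(U)+\eta$, where $U\in\mathbb R^r$ and $\eta\sim N(0,\Sigma)$ are independent and $\Sigma$ is positive definite. The map $(u,v)\mapsto m_{-C}(u)+\Sigma_{-C,C}\,v$ is injective, and each $\hat g_j$ is nonzero on a dense set.*

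**Linear Regression.** In Reiersøl's theorem, a Gaussian signal is the obstruction to identifying a slope. Unknown selection makes Gaussian noise an obstruction, even when the signal is not Gaussian.

**Corollary 4.2.** *Consider the models with $X=a+\beta U$, $U$ scalar and all $\beta_j\neq0$, that satisfy the assumptions of Theorem 3.3. Alternatively, consider those that satisfy the assumptions of Theorem 3.4(a). Within either class, for $i\ne j$, the ratio $\beta_i/\beta_j$ is identified if and only if neither $\varepsilon_i$ nor $\varepsilon_j$ is exactly Gaussian.*

**Cluster-cosmology Application.** At fixed redshift, the latent layer in [1] consists of four log-linear scaling relations with correlated Gaussian scatter:
$$X=a+\beta U+\eta,\qquad\eta\sim N(0,\Sigma).$$
Let $\Sigma$ be positive definite. Add independent homoscedastic errors whose characteristic functions are nonzero on dense sets.

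For small $s$, a component $N(0,s^2I)$ can be moved from $\eta$ into the errors. This supplies their Gaussian components and does not change the off-diagonal entries of $\Sigma$. Proposition 4.1(ii) then applies to $C=\{j\}$ whenever $\beta_{-j}$ and $\Sigma_{-j,j}$ are linearly independent.

Among models satisfying this condition for every $j$, four unknown detection curves and an unknown hard cut are identified up to the factor $e^Q$, with $Q$ quadratic. Under the orthant condition, the unselected distribution is identified exactly. No parametric mass function is needed.

## 5 Conclusion

Under the stated redundancy and noise conditions, an unknown observation model leaves only finitely many undetermined parameters. For bounded signals and homoscedastic errors, Theorems 3.3 and 3.4 list them. They specify what external calibration must supply and what the catalog already contains.

**Limitations.** We prove identification and consistency, but no rates. The proofs use analytic continuation, so finite-sample recovery may be slow. The exact classifications require bounded signals and homoscedastic errors, and for heteroscedastic errors the completeness condition must be checked separately. Soft selection that involves all bands in one factor is not covered. Without a Gaussian component, we do not know whether the polynomial relation in Theorem 3.4(a) can be dropped.

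## Appendix A: Assumptions

**Assumption A.1 (Selection and redundancy).** The selection function has the form (1), and every band belongs to some $C\in\mathcal C$. No $X_j$ has an atom. For every $C\in\mathcal C$ and every bounded measurable $h$,
$$\mathbb E[h(X_C,\sigma_C)\mid Y_{-C}]=0\quad\Longrightarrow\quad h(X_C,\sigma_C)=0\ \text{ a.s.}$$

The implication extends to complex $h$. Choosing $C\ni j$ and using the tower property gives
$$\mathbb E[h(X_j)\mid Y_{-j}]=0\quad\Longrightarrow\quad h(X_j)=0\ \text{ a.s.}\tag{3}$$

**Assumption A.2 (Smooth noise).** Each $g_j$ is continuous and positive on $\mathbb R$, and $|\hat g_j(t)|\le Ke^{-c|t|^\alpha}$ for some $K,c>0$.

A Gaussian component implies this assumption with $\alpha=2$.

**Assumption A.3 (Bounded signal).** The signal $X$ is bounded, and $\sigma_j=1$ for all $j$.

**Assumption A.4 (Band-by-band selection).** We have $S=\prod_jS_j(y_j)$ with every $S_j$ positive. Each $g_j$ is continuous and positive on an open interval, possibly $\mathbb R$, and vanishes outside it. The support of each $X_j$ is a nondegenerate interval.

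## Appendix B: Proofs of Theoretical Guarantees

### B.1 Separation of Zero Sets

We use two classical facts. By Riemann's second extension theorem, a holomorphic function extends across an analytic set of codimension at least two. By Hadamard's theorem, two nonzero entire functions of one variable, of order at most $q$ and with the same zeros and multiplicities, differ by a factor $e^Q$ with $\deg Q\le q$.

**Lemma B.1.** *Let $F,\tilde F$ be entire on $\mathbb C^d$ and bounded in modulus by $K\exp(K|y|^q)$. Suppose that neither $F(z,\cdot)$ nor $\tilde F(z,\cdot)$ vanishes identically, for any $C\in\mathcal C$ and $z\in\mathbb C^C$. Suppose also that*
$$F=\tilde F\prod_{C\in\mathcal C}R_C(y_C)$$
*on a set $T\subset\mathbb R^d$ of positive measure, where the $R_C$ are complex and nowhere zero. Then $F=e^Q\tilde F$ for a polynomial $Q$ of degree at most $q$.*

*Proof.* **Step 1: extending the factorization.** Remove from $T$ the null set where $F\tilde F=0$, and put $H=F/\tilde F$. For two points $y,a$ and a set $E$ of bands, let $y^E$ agree with $y$ on $E$ and with $a$ elsewhere.

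By Lebesgue's density theorem, $T$ occupies more than a fraction $1-2^{-d}$ of some axis-parallel cube. Draw $y$ and $a$ independently and uniformly from that cube. By a union bound, all $2^d$ points $y^E$ lie in $T$ with positive probability. Call such pairs good.

For a set $D$ of bands, define
$$H_D=\prod_{E\subseteq D}H(y^E)^{(-1)^{|D\setminus E|}}=\frac{N_D}{M_D}.$$
Here $N_D$ and $M_D$ are products of factors $F(y^E)$ and $\tilde F(y^E)$, so they are entire in $(y,a)$. Möbius inversion gives $H(y)=\prod_DH_D$.

Suppose $D$ is contained in no member of $\mathcal C$. For each $C$, choose $i\in D\setminus C$. Pairing the sets $E$ that differ only in $i$ cancels $R_C$ from $H_D$. Thus $N_D=M_D$ on the good pairs. These have positive measure in $\mathbb R^{2d}$, so $N_D=M_D$ identically.

Now fix $a\in T$. Each $N_D$ and $M_D$ depends only on $y_D$ and is nonzero at $y=a$. We obtain
$$F\prod_DM_D(y_D)=\tilde F\prod_DN_D(y_D)\quad\text{on }\mathbb C^d,\tag{4}$$
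where $D$ ranges over the subsets of members of $\mathcal C$.

**Step 2: the zeros agree.** By (4), $H$ is holomorphic outside the union of the analytic sets $\{\tilde F=0\}\cap\{M_D=0\}$.

Suppose one of these sets had dimension $d-1$. It would contain a nonempty relatively open part of the hypersurface $\{M_D=0\}$. Since $M_D$ depends only on $y_D$, that part contains $\{z\}\times V$, with $z\in\mathbb C^D$ and $V$ an open ball in the other coordinates. Then $\tilde F(z,\cdot)\equiv0$. Extending $z$ to a set $C\supseteq D$ contradicts the hypothesis.

All these sets therefore have codimension at least two, and $H$ is entire. By symmetry, $1/H$ is entire. Hence $H=e^Q$ with $Q$ entire.

**Step 3: growth.** On each complex line through $a$, the functions $F$ and $\tilde F$ have order at most $q$ and the same zeros. By Hadamard's theorem, $Q$ is a polynomial of degree at most $q$ on each such line. Its homogeneous Taylor terms at $a$ of higher degree therefore vanish. ∎

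### B.2 Proofs of Theorem 3.1 and Corollary 3.2

Put $q=\alpha/(\alpha-1)$. Fourier inversion and Young's inequality show that $g_j$ is entire, with $|g_j(z)|\le K\exp(K|\operatorname{Im}z|^q)$. Since the $\sigma_j$ are bounded below,
$$F(y)=\mathbb E\prod_j\sigma_j^{-1}g_j\big((y_j-X_j)/\sigma_j\big)$$
is entire and has the growth required in Lemma B.1. It is positive on $\mathbb R^d$.

Suppose $F(z,\cdot)\equiv0$ for some $C\in\mathcal C$ and $z\in\mathbb C^C$. The variable
$$h=\prod_{j\in C}\sigma_j^{-1}g_j\big((z_j-X_j)/\sigma_j\big)$$
is bounded, and the vanishing says that $\mathbb E[h\mid Y_{-C}]=0$. Assumption A.1 gives $h=0$ a.s.

However, $g_j$ has at most countably many zeros $\zeta$, and none is real. For each of them, the equation $X_j+\sigma_j\zeta=z_j$ allows at most one real pair $(X_j,\sigma_j)$. Since $X_j$ has no atoms, $h\neq0$ a.s. This is a contradiction. The same argument applies to $\tilde F$.

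Equivalence means $SF/Z=\tilde S\tilde F/\tilde Z$ a.e. The two cuts therefore agree up to a null set, and on them $F/\tilde F\propto\prod_C\tilde S_C/S_C$. Lemma B.1 gives $F=e^Q\tilde F$, and positivity allows us to take $Q$ real. Substitution gives $\tilde S=(\tilde Z/Z)e^QS$ a.e.

Under the orthant condition, $Q$ is bounded on an orthant and is therefore constant. Both densities integrate to one, so $Q=0$. If both selection functions tend to one, then $\tilde Z/Z=1$. ∎

### B.3 Proof of Theorem 3.3

Linked models are equivalent by (2). For the converse, Theorem 3.1 gives $F=e^Q\tilde F$ with $\deg Q\le2$.

**Step 1: $Q$ has no cross terms.** Write $g_j=N(0,s^2)*\nu$. Up to a constant,
$$\log g_j(y)+\frac{y^2}{2s^2}=\log\int e^{yu/s^2-u^2/(2s^2)}\,\nu(du).$$
This function is finite, convex and bounded above by a quadratic. Its derivative is therefore $O(1+|y|)$. Since $X$ is bounded,
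$$\log F(y)=\sum_j\log g_j(y_j)+O(1+|y|),$$
and likewise for $\tilde F$. For coordinate vectors $e_i\neq e_j$, it follows that
$$Q(ue_i+ue_j)-Q(ue_i)-Q(ue_j)+Q(0)=O(1+|u|).$$
The coefficient of $y_iy_j$ is thus zero. Consequently,
$$F=\tilde F\prod_jR_j,\qquad R_j(y)\propto\exp(t_jy+b_jy^2).\tag{5}$$

**Step 2: if $b_j\ne0$, both errors in band $j$ are Gaussian.** This claim is symmetric in the models, so assume $b_j=-b<0$ and write $t=t_j$. For real $z=y_{-j}$, define
$$\mu_z(dx)=\mathbb E\Big[\prod_{i\ne j}g_i(z_i-X_i);\ X_j\in dx\Big],$$
and define $\tilde\mu_z$ similarly. These are nonzero positive measures with compact support. By (5), for some $c(z)>0$,
$$(g_j*\mu_z)(y)=c(z)\,e^{ty-by^2}\,(\tilde g_j*\tilde\mu_z)(y).\tag{6}$$

The right side is $O(e^{-by^2/2})$. Integrating against real exponentials shows that $L(\zeta)=\int e^{\zeta y}g_j(y)\,dy$ is entire of order at most two. For complex $\zeta$, equation (6) gives
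$$L(\zeta)\int e^{\zeta x}\mu_z(dx)=c(z)\int W_\zeta(x)\,\tilde\mu_z(dx),\tag{7}$$
where
$$W_\zeta(x)=e^{(\zeta+t)x-bx^2}\,G(\zeta+t-2bx),\qquad G(\lambda)=\int e^{\lambda u-bu^2}\tilde g_j(u)\,du.$$

Suppose $L(\zeta)=0$. Then (7) vanishes for every $z$, so $\mathbb E[W_\zeta(\tilde X_j)\mid\tilde Y_{-j}]=0$. By (3), $W_\zeta(\tilde X_j)=0$ a.s. But $G$ is entire, $G(0)>0$ and $b\ne0$, so $W_\zeta$ has at most countably many zeros. This contradicts the absence of atoms.

Thus $L$ has no zeros. By Hadamard's theorem it is the exponential of a quadratic, and $g_j$ is Gaussian, with variance $s^2$, say.

Now solve (6) for $\tilde g_j*\tilde\mu_z$. Integrability forces $b<1/(2s^2)$, so this function also has Gaussian tails. The Laplace transform $\tilde L$ of $\tilde g_j$ is therefore entire of order at most two. We repeat the argument with the models exchanged and $W_\zeta(x)$ replaced by
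$$\int e^{(\zeta-t)y+by^2}g_j(y-x)\,dy.$$
This Gaussian integral never vanishes. Hence $\tilde L$ has no zeros, and $\tilde g_j$ is Gaussian.

**Step 3: separating signal and noise.** Define $w_j$ as in (2). Integrating (5) gives $\int\prod_jw_j\,d\tilde P=1$, so each $w_j$ is finite somewhere.

If $b_j=0$, the tilt row produces a density $g_j^\circ\propto e^{t_jy}\tilde g_j$. If $b_j\neq0$, we center $\tilde g_j$ by a shift, and the normal row produces a Gaussian density $g_j^\circ$. In both cases $w_j$ is positive and continuous, and $\xi_j$ is increasing and affine.

Let $P^\circ$ be the image of $\prod_jw_j\,\tilde P$ under $\xi$. By (2) and (5),
$$\hat P(t)\prod_j\hat g_j(t_j)=\hat P^\circ(t)\prod_j\hat g_j^\circ(t_j).\tag{8}$$

We apply Lemma B.1 to $\hat P$ and $\hat P^\circ$, with $q=1$ and the family of singletons. Both transforms are entire of exponential type. By (8), their ratio is a product near the origin, where no characteristic function vanishes.

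It remains to check the hypothesis on sections. If $\hat P(z,\cdot)\equiv0$ for a value $z$ of the $j$th coordinate, then $\mathbb E[e^{izX_j}\mid X_{-j}]=0$. The same holds given $Y_{-j}$, because the errors are independent of $X$. This contradicts (3). For $\hat P^\circ$, the corresponding vanishing would give
$$\mathbb E\big[w_j(\tilde X_j)e^{iz\xi_j(\tilde X_j)}\mid\tilde X_{-j}\big]=0,$$
which again contradicts (3).

The lemma shows that $\hat P/\hat P^\circ$ is the exponential of an affine function. Normalization and Hermitian symmetry give $\hat P(t)=e^{ia\cdot t}\hat P^\circ(t)$ with $a$ real. After a shift, $P=P^\circ$.

Restrict (8) to a coordinate axis. The signal transform has only isolated zeros there, so $g_j=g_j^\circ$. Together with $\tilde S\propto S\prod_jR_j$, this shows that the models are linked.

Under the orthant condition, Corollary 3.2 makes every $R_j$ constant, and only shifts remain. ∎

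### B.4 Proof of Theorem 3.4

We first solve equation (2).

**Lemma B.2.** *Let $g,\tilde g$ be densities as in Assumption A.4, positive on intervals $I,\tilde I$. Let $R$ be positive and measurable. Suppose that (2) holds for a.e. $y$ and each $x\in E_0$, where $E_0$ is dense in a nondegenerate compact interval $E$ and $\xi$ is bounded. Then, after shifts, one row of the table holds, with $R$ determined a.e. on $\tilde I+E$.*

*Proof.* Comparing supports gives $\tilde I+x=I+\xi(x)$.

Suppose first that $I\neq\mathbb R$. Then $\xi(x)-x$ is constant, and a shift makes it zero. Put $\ell=\log g-\log\tilde g$ on $I=\tilde I$. Then
$$\log R(y)=\log w(x)+\ell(y-x)\quad\text{for a.e. }y\in I+x.$$
Comparing nearby values of $x$ shows that $\ell(\cdot+\delta)-\ell$ is constant on its domain for arbitrarily small $\delta\neq0$. Hence $\ell''=0$ in the sense of distributions. So $\log R$ is affine, with a common slope, on each interval $I+x$. The union $I+E$ of these intervals is connected, and we obtain the tilt row.

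Now let $I=\tilde I=\mathbb R$. Put $\psi=\log g$, $\tilde\psi=\log\tilde g$ and $\nabla_xu=u(\cdot-x)-u$. After shifts, $0\in E_0$ and $\xi(0)=0$. Take logarithms in (2), subtract the equation at $x=0$, and differentiate in $y$ in the sense of distributions:
$$\nabla_x\tilde\psi'=\nabla_{\xi(x)}\psi'.\tag{9}$$

The distribution $\psi'$ has no nonzero period. Indeed, a period $p$ would give $g(\cdot+p)\propto g$, which is impossible for a positive integrable function. The same holds for $\tilde\psi'$. In particular, neither $\psi''$ nor $\tilde\psi''$ is zero.

Take $x_n\to0$ in $E_0\setminus\{0\}$ and put $\xi_n=\xi(x_n)$. By (9), every limit point of the bounded sequence $\xi_n$ is a period of $\psi'$. Thus $\xi_n\to0$.

Divide (9) by $|x_n|+|\xi_n|$ and pass to a subsequence. The limit is a nontrivial linear relation between $\tilde\psi''$ and $\psi''$. Hence $\tilde\psi''=\lambda\psi''$, where $\lambda=\lim\xi_n/x_n$ is finite and nonzero. Equation (9) becomes
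$$(\lambda\nabla_x-\nabla_{\xi(x)})\psi'=0.\tag{10}$$

If $\lambda=1$, then $\xi(x)-x$ is a period of $\psi'$, so $\xi(x)=x$. Also $\psi-\tilde\psi$ is affine. This is the tilt row.

If $\lambda\ne1$, Taylor expansion of (10) against any test function gives
$$(\xi_n-\lambda x_n)\psi''+\tfrac12(\lambda x_n^2-\xi_n^2)\psi'''=O(|x_n|^3).$$
The second coefficient is asymptotic to $\frac12\lambda(1-\lambda)x_n^2$. Divide by the sum of the absolute values of the two coefficients and pass to a subsequence. Since $\psi''\ne0$, the limit has the form $\psi'''=c\psi''$.

Both $\psi''$ and $\tilde\psi''$ are therefore multiples of $e^{cy}$. By integrability, both densities are normal if $c=0$, and both are shifted log-gamma with parameter $c$ otherwise. Substitute these densities into (2). Comparing the coefficients of $y$ in the normal case, or of $e^{cy}$ in the log-gamma case, gives the stated $R$ and $\xi$. ∎

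*Proof of Theorem 3.4.* Suppose the models are equivalent. Choose $R_j\propto\tilde S_j/S_j$ so that $F=\tilde F\prod_jR_j$ a.e. Define $w_j$ as in (2), and set
$$P'(dx)=\prod_jw_j(x_j)\,\tilde P(dx),\qquad K_j(x,y)=\frac{R_j(y)\tilde g_j(y-x)}{w_j(x)}.$$
By Tonelli's theorem, $P'$ is a probability measure with the same null sets as $\tilde P$.

The law $F$ now has two representations. One is $Y=X+\varepsilon$. In the other, $X'\sim P'$ and the $Y_j$ are conditionally independent with densities $K_j(X'_j,\cdot)$. Let $\kappa_j(t)=\mathbb E[e^{itY_j}\mid X']$. Call band $j$ *matched* if $K_j(X'_j,\cdot)=g_j(\cdot-\xi_j)$ a.s., where $\xi_j$ is a bounded function of $X_j'$.

**Step 1: completeness.** Suppose $X'_A$ determines $X'$, and let $\mathbb E[h(X')\mid Y_A]=0$ with $h$ bounded. We show that $h(X')=0$ a.s.

Each $w_j$ is bounded below on compact sets, since it dominates the positive continuous function $\int\min(R_j,1)\,\tilde g_j(y-x)\,dy$. Thus $hP'/\prod_{j\in A}w_j$ is a finite measure with compact support. Let $\mu$ be its projection to the coordinates in $A$.

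Cancelling the factors $R_j$ in the conditional mean gives $\mu*\bigotimes_{j\in A}\tilde g_j=0$. The entire function $\hat\mu$ then vanishes on a real neighborhood of the origin. Hence $\mu=0$, and the claim follows.

**Step 2: a polynomial relation matches a band.** Let $A$, $D$ and $\{j\}$ be disjoint. Suppose that $X'_A$ determines $X'$ and that $X_j=p(X_D)$ for a polynomial $p$.

Choose an open interval $J=(-\delta,\delta)$ on which no $\hat g_l$ vanishes. For a set $E$ of bands and $\varphi\in C_c^\infty(J^E)$, define
$$h_\varphi(y_E)=\int\frac{\varphi(t)e^{it\cdot y_E}}{\prod_{l\in E}\hat g_l(t_l)}\,dt,\qquad \chi_E(t)=\prod_{l\in E}\frac{\kappa_l(t_l)}{\hat g_l(t_l)}.$$
The function $h_\varphi$ is bounded. Its conditional mean is $\int\varphi(t)e^{it\cdot X_E}dt$ given $X$, and is $\langle\chi_E,\varphi\rangle=\int\chi_E\varphi$ given $X'$.

For test functions $\varphi$ on $J$ and $\vartheta$ on $J^D$, let
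$$V=h_{i\varphi'}(Y_j)\,h_\vartheta(Y_D)-h_\varphi(Y_j)\,h_{p(i\partial)\vartheta}(Y_D).$$
Integration by parts shows that $\mathbb E[V\mid X,Y_A]$ is a multiple of $X_j-p(X_D)=0$. Hence $\mathbb E[V\mid Y_A]=0$, which is a property of $F$ alone. In the second representation, conditional independence and Step 1 give $\mathbb E[V\mid X']=0$. That is,
$$\langle\chi_j,i\varphi'\rangle\langle\chi_D,\vartheta\rangle=\langle\chi_j,\varphi\rangle\langle\chi_D,p(i\partial)\vartheta\rangle\quad\text{a.s.}$$

By separability, this holds for all test functions outside one null set. Since $\chi_D$ is continuous and $\chi_D(0)=1$, we can choose $\vartheta$ with $\langle\chi_D,\vartheta\rangle\ne0$. Then $-i\chi_j'=\xi_j\chi_j$ on $J$ for some number $\xi_j$. Therefore $\chi_j(t)=e^{it\xi_j}$ on $J$. Hermitian symmetry makes $\xi_j$ real, and $\xi_j=-i\chi_j'(0)$ is a measurable function of $X_j'$.

We now extend this to all frequencies. For bounded $f$ and every real $t$,
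$$\hat g_j(t)\,\mathbb E[f(Y_A)e^{itX_j}]=\mathbb E[f(Y_A)\kappa_j(t)].\tag{11}$$
For $t\in J$, this gives $\mathbb E[f(Y_A)e^{itX_j}]=\mathbb E[f(Y_A)e^{it\xi_j}]$. Taking $f=1$ shows that $\xi_j$ has the moments, and hence the law, of the bounded variable $X_j$. Both expectations are then entire in $t$ and agree everywhere.

Substituting in (11) and applying Step 1 gives $\kappa_j(t)=\hat g_j(t)e^{it\xi_j}$ a.s. for each $t$. By continuity, this holds for all $t$ simultaneously. Band $j$ is matched.

**Step 3: all bands are matched in case (a).** Let $X_j=p(X_i)$. Apply Step 2 with $D=\{i\}$ and with $A$ consisting of a third band. Band $j$ is matched. By Lemma B.2 its signal map is injective, so $\xi_j$ determines $X'$.

For $l\ne j$, write $X_l=m_l(X_j)$ with $m_l$ bounded. Computing $\mathbb Ee^{isY_j+itY_l}$ in both representations gives, for $s\in J$,
$$\mathbb E\Big[e^{is\xi_j}\big\{\kappa_l(t)-\hat g_l(t)e^{itm_l(\xi_j)}\big\}\Big]=0.$$
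The left side is entire in $s$, and the expression in braces is a function of $\xi_j$. That expression therefore vanishes a.s. So $K_l(X'_l,\cdot)$ is a bounded translate of $g_l$. The translation is determined by $X'_l$, and band $l$ is matched.

**Step 4: all bands are matched in case (b).** Fix $j$ and let $N$ be the set of other bands. For $E\subseteq N$, let $\rho(E)$ and $\tilde\rho(E)$ be the ranks of the corresponding rows of $B$ and $\tilde B$.

The matroid union theorem [16] states that the largest union of an independent set for $\rho$ and an independent set for $\tilde\rho$ has size
$$\min_{E\subseteq N}\big\{|N\setminus E|+\rho(E)+\tilde\rho(E)\big\}.$$
The two disjoint bases in each model give
$$|N\setminus E|\ge2(r-\rho(E)),\qquad|N\setminus E|\ge2(\tilde r-\tilde\rho(E)).$$
Averaging these inequalities shows that the minimum is at least $r+\tilde r$. There are thus disjoint sets $D,A\subseteq N$ forming row bases of $B$ and $\tilde B$, respectively. Then $X_j$ is affine in $X_D$, and $X_A'$ determines $X'$. Step 2 applies.

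**Step 5: conclusion.** Every band satisfies (2) on a set of full signal probability, which is dense in the support of that signal. Lemma B.2 assigns a row to each band.

Moreover, $F$ is the convolution of $\bigotimes_jg_j$ both with $P$ and with the image of $P'$ under $\xi$. These two compactly supported laws have the same transform near the origin, so they coincide. The models are linked. ∎

### B.5 Remaining Proofs

*Proof of Proposition 3.5.* Put $u=e^x$ and $v_j=e^{y_j}$. The two selected densities are proportional to
$$\frac{(v_1v_2)^{3/2}}{2+v_1}\,I_1\qquad\text{and}\qquad\frac{(v_1v_2)^{3/2}}{1+v_2}\,I_2,$$
where
$$I_1=\int_1^2\frac{(2-u)\,du}{(u+v_1)(u+v_2)^2},\qquad I_2=\int_1^2\frac{(u-1)\,du}{(u+v_1)^2(u+v_2)}.$$
The function $\frac{2-u}{u+v_1}\cdot\frac{u-1}{u+v_2}$ vanishes at both endpoints. Integrating its derivative gives $(1+v_2)I_1=(2+v_1)I_2$, which proves equivalence.

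The noise transforms are $\operatorname{sech}(\pi t)$ and $(1+2it)\operatorname{sech}(\pi t)$, so Assumption A.2 holds with $\alpha=1$. Completeness follows from Proposition 4.1(i), and the other assumptions are immediate. Finally,
$$F/\tilde F\propto(1+2e^{-y_1})/(1+e^{-y_2}).$$
This ratio is not constant, and its factors appear in no row of the table. ∎

*Proof of Corollary 3.6.* Let $O$ be the open set and $\Delta$ the population squared MMD. By Corollary 3.2, all zeros of $\Delta$ lie in $O$. Continuity and compactness give $\eta>0$ such that $\Delta\ge4\eta$ outside $O$ and $\Delta\le\eta$ on a neighborhood $V$ of $\theta^\star$. Let $p_V>0$ be the prior mass of $V$.

The MMD between a law and its empirical measure from $M$ draws has mean $O(M^{-1/2})$. By McDiarmid's inequality, it exceeds any fixed level with probability exponentially small in $M$, uniformly in the law. The same holds for the observed sample, with $n$ in place of $M$.

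A union bound therefore shows that, with probability tending to one, every particle satisfies $|\Delta_{n,M}-\Delta|\le\eta$. With probability tending to one, at least $n_\theta p_V/2$ particles also lie in $V$. On these events the weight outside $O$ is at most $2p_V^{-1}e^{-\eta/(2\tau^2)}$, which tends to zero. ∎

*Proof of Proposition 4.1.* Put $A=-C$ and suppose $\mathbb E[h(X_C)\mid Y_A]=0$. Then
$$\mathbb E[h(X_C)e^{it\cdot X_A}]\prod_{j\in A}\hat g_j(t_j)=0.$$
The first factor vanishes identically. This follows by continuity when the $\hat g_j$ are nonzero on dense sets, and by analyticity when $X$ is bounded. Thus $\mathbb E[h(X_C)\mid X_A]=0$, which proves (i).

For (ii), put $v=\Sigma_{C,C}^{-1}\eta_C$. Then $X_A=W+\eta'$, where $W=m_A(U)+\Sigma_{A,C}v$ and $\eta'$ is Gaussian and independent of $(U,\eta_C)$. Cancelling the characteristic function of $\eta'$ gives $\mathbb E[h(X_C)\mid W]=0$. By injectivity, $W$ determines $(U,v)$ and hence $X_C$. So $h(X_C)=0$ a.s. ∎

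*Proof of Corollary 4.2.* Suppose neither error is Gaussian, and consider an equivalent linear model. Bands $i$ and $j$ follow the tilt or log-gamma row. If both follow the tilt row, their signal maps are translations and the slope ratio is unchanged. This covers the first class.

In the second class, the latent support is an interval, and both rows satisfy $1/\xi'(x)=1-be^{cx}$, with $b=0$ for a tilt. Put $x_l(u)=\tilde a_l+\tilde\beta_lu$. Differentiating the affine relation between $\xi_i(x_i(u))$ and $\xi_j(x_j(u))$ gives
$$\frac{\beta_i}{\tilde\beta_i}\big(1-b_ie^{c_ix_i(u)}\big)=\frac{\beta_j}{\tilde\beta_j}\big(1-b_je^{c_jx_j(u)}\big)$$
on that interval. Exponentials with distinct rates are linearly independent, so the constant terms agree. Hence $\beta_i/\beta_j=\tilde\beta_i/\tilde\beta_j$.

Conversely, suppose $\varepsilon_j$ is Gaussian, and center it by a shift. Use the normal row in band $j$ with $t=0$ and $\tilde s>s$, leaving the other bands unchanged. Let $\tilde P$ be proportional to $1/w_j$ times the image of $P$ under $\xi^{-1}$, and set
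$$\tilde S=S\exp\{\tfrac12(\tilde s^{-2}-s^{-2})y_j^2\}\le1.$$
This model belongs to the same class and is linked to the first. It multiplies $\beta_j$ by $\tilde s^2/s^2$ and leaves $\beta_i$ unchanged. The case of Gaussian $\varepsilon_i$ is symmetric. ∎
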